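# Scale Parameter Estimation for Gaussian Process Interpolation under Sequential Designs: The Worst Case of Leave-One-Out Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width of a Gaussian process credible interval is set by a scale parameter, commonly estimated by maximum likelihood (ML) or leave-one-out cross-validation (CV). For the Brownian motion prior, Naslidnyk, Kanagawa, Karvonen and Mahsereci showed that CV adapts to a wider range of smoothness than ML and is consistent on equally spaced points. We ask how much of this consistency survives when each input point may depend on earlier observations. The data are noiseless, the kernel is correctly specified, and the designs we construct may depend on the true scale. ML is then always consistent.

For Brownian motion, quasi-uniform sequential designs bring the ratio of the CV estimate to the true scale arbitrarily close to any number in $[0.143,1.857]$, and no sequential design gives a limit outside $[0.03,2]$. For the Brownian sheet, every non-negative number can be approached. For any kernel with continuous sample paths, the ratio after $N$ observations is, in probability, at least of order $1/N$ and at most $(2+o(1))\log N$. Both bounds are sharp over this class of kernels. Finally, for Brownian motion we modify interior cross-validation so that it is consistent under every sequential design and keeps its rates on fixed quasi-uniform designs.

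## 1 Introduction

Gaussian process (GP) interpolation predicts an unknown function $f$ from its values at $x_1,\dots,x_N$. With prior kernel $\sigma^2k$ and an estimate $\hat\sigma^2$ of the scale parameter, the 95% credible interval for $f(x)$ is

$$m_N(x)\pm1.96\,\hat\sigma\sqrt{k_N(x)},\tag{1}$$

where $m_N$ and $k_N$ are the posterior mean and variance for the kernel $k$. Given the input points, the observed values affect the width of this interval only through $\hat\sigma$.

### 1.1 Scale parameter estimation

Naslidnyk et al. (2025) compared three scale estimators for the Brownian motion kernel. The ML estimator adapts to the smoothness of $f$ up to order $1$, the CV estimator up to $3/2$, and their interior cross-validation (ICV) estimator up to $2$. They also showed that CV, like ML, is consistent when the prior is correct and the points are equally spaced. In their setting, then, the wider range of adaptation costs nothing in consistency.

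In Bayesian optimisation and computer model emulation, two of the applications that motivate their work, the points are often chosen sequentially. ML remains consistent under any such design. Leave-one-out residuals, however, can be changed by later observations, and a design can choose which ones to change. We study how large the resulting error can be.

### 1.2 Contributions

Let $f$ be a GP with kernel $\sigma_0^2k$, observed without noise. A design may depend on $N$ and $\sigma_0$.

1. **Brownian motion (Theorem 3).** Quasi-uniform sequential designs bring $\hat\sigma^2_{\rm CV}/\sigma_0^2$ arbitrarily close to any value in $[0.143,1.857]$. The same holds for ICV, and for any bounded reweighting of the residuals that depends only on the input points. No sequential design gives CV a limit outside $[0.03,2]$.
2. **Brownian sheet (Theorem 5).** In two dimensions there is no such restriction. Quasi-uniform sequential designs approach every value in $[0,\infty)$.
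3. **Sharp bounds over all kernels (Theorems 6 and 7).** For any GP with continuous paths on a compact metric space, the ratio is, in probability, between order $1/N$ and $(2+o(1))\log N$. The Brownian sheet attains the upper bound, including the constant, and attains the lower bound up to a factor $\log^2N$. Another kernel attains the order $1/N$. These extremal designs are not quasi-uniform.
4. **A consistent replacement (Theorem 9).** For Brownian motion, a modification of ICV is consistent under every sequential design. Under misspecified smoothness it has the same rates as ICV on fixed quasi-uniform designs.

We also show that a two-stage design already makes CV inconsistent for every Matérn kernel on a cube (Proposition 8). We do not determine the exact endpoints in item 1.

Sections 2 and 3 give the background and setting. Section 4 states the results, Section 5 applies them to credible intervals, and Section 6 concludes. The proofs are in Section 7.

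### 1.3 Related work

**Fixed designs.** The closest results are Proposition 13 of Naslidnyk et al. (2025) and Theorem 3.2 of Bachoc et al. (2017); we use the numbering of the arXiv versions. The latter proves strong consistency of CV for the Ornstein–Uhlenbeck process under any deterministic design whose mesh tends to zero. Bachoc et al. also use close pairs of points, and widely separated scales, to reach the extreme asymptotic variances. Both devices appear in our construction for Brownian motion.

Bachoc (2013), Karvonen et al. (2020) and Karvonen and Bachoc (arXiv:2110.02810) study scale estimation under misspecification. Ginsbourger and Schärer (2021) examine correlations between CV residuals, and Pronzato and Rendas (2025) study weighted leave-one-out estimates. The analyses in these works treat the input points as independent of the observations.

**Data-dependent designs.** Le Gratiet and Cannamela (2015) and Mohammadi et al. (2022) propose sampling near points with large leave-one-out errors. Proposition 8 analyses a simple rule of this type. Bect et al. (2019) give a rigorous treatment of GP conditioning under sequential designs. The consistency of ML follows from it, in line with the prequential viewpoint of Dawid (1984), and is not new.

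It is known that adaptive sampling can bias error estimates (Farquhar et al., 2021), and that quadratic variation depends on the partitions used (Davis et al., 2018; Cont and Das, 2023). Our subject is the size of this effect for the CV scale estimator, for which we know of no published bounds.

## 2 Background

### 2.1 Gaussian process regression

Let $\Omega$ be a compact metric space, and let $k$ be the kernel of a centred GP on $\Omega$ with continuous sample paths. For $\mathbf x=(x_1,\dots,x_n)$ with non-singular Gram matrix, the posterior mean and variance are

$$m_n(x)=k(x,\mathbf x)^\top k(\mathbf x,\mathbf x)^{-1}f(\mathbf x),\qquad k_n(x)=k(x,x)-k(x,\mathbf x)^\top k(\mathbf x,\mathbf x)^{-1}k(x,\mathbf x).$$

We set $m_0=0$ and $k_0(x)=k(x,x)$. The functions $m_{\setminus n}$ and $k_{\setminus n}$ are defined in the same way from all $N$ points except $x_n$.

### 2.2 Kernel parameter estimation

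Define the *innovations* and the standardised *leave-one-out residuals* by

$$Z_n=\frac{f(x_n)-m_{n-1}(x_n)}{\sqrt{k_{n-1}(x_n)}},\qquad r_n=\frac{f(x_n)-m_{\setminus n}(x_n)}{\sqrt{k_{\setminus n}(x_n)}}.$$

The ML and CV estimators are

$$\hat\sigma^2_{\rm ML}=\frac1N\sum_{n=1}^NZ_n^2,\qquad \hat\sigma^2_{\rm CV}=\frac1N\sum_{n=1}^Nr_n^2 .$$

On an interval, the ICV estimator omits the terms of the leftmost and rightmost points from the second sum.

Throughout, $Z$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

## 3 Setting

### 3.1 Brownian kernels

The *Brownian motion kernel* on $[0,T]$ is $\min(x,x')$. The *Brownian sheet kernel* on $[0,1]^2$ is the product of two such kernels, one for each coordinate.

Except in Theorem 9(b) and (c), the model is well specified: $f\sim\mathcal{GP}(0,\sigma_0^2k)$. **We normalise $\sigma_0=1$.** For another value, the designs below are applied to $f/\sigma_0$.

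### 3.2 Sequential designs

**Definition 1.** A *sequential design* specifies, for each sufficiently large $N$, points $x_1,\dots,x_N$ such that $x_n$ is a measurable function of $f(x_1),\dots,f(x_{n-1})$ and $k_{n-1}(x_n)>0$. It is *fixed* if the points are deterministic.

On a cube in $\mathbb R^d$, the design is *quasi-uniform* if there is a constant $C$ such that, for all $N$ and all outcomes, every point of the cube is within $CN^{-1/d}$ of the design and distinct design points are at least $C^{-1}N^{-1/d}$ apart. For Brownian motion we also require that $T$ is a design point, and we include $0$ in the separation condition.

As in Naslidnyk et al. (2025), designs for different $N$ need not be nested. For Brownian motion, our notion of quasi-uniformity agrees with theirs.

Let $\mathcal F_n$ be generated by the first $n$ observations. Under any sequential design, the conditional law of $f$ given $\mathcal F_n$ is the usual GP posterior (Bect et al., 2019, Section 2.3). Hence $Z_n$ is standard normal and independent of $\mathcal F_{n-1}$, and

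$$N\hat\sigma^2_{\rm ML}\sim\chi^2_N\quad\text{under every sequential design.}\tag{2}$$

### 3.3 Weighted cross-validation

**Definition 2.** For $\Lambda\ge1$, a *$\Lambda$-weighted CV estimator* is $\hat\sigma_w^2=\sum_nw_nr_n^2$, where the weights are functions of $(x_1,\dots,x_N)$, satisfy $0\le w_n\le\Lambda/N$, and have a sum that tends to $1$ uniformly.

A number $c\geq 0$ is *attainable* for $k$ if, for all $\eta>0$ and $\Lambda\ge1$, there is a quasi-uniform sequential design under which every $\Lambda$-weighted CV estimator satisfies

$$\limsup_{N\to\infty}\mathbb E\,|\hat\sigma_w^2-c|\le\eta .$$

The weighted estimators include CV and ICV. They also include the variants suggested by Naslidnyk et al. (2025, Section 4.3), which discard a fixed number of boundary points or, after renormalisation, a fixed proportion. The quasi-uniformity constant in Definition 2 may depend on $\eta$ and $\Lambda$.

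## 4 Main results

### 4.1 Brownian motion

Let $q=\Phi^{-1}(3/4)$ and

$$c_*=\mathbb E\big[Z^2\,\big|\,|Z|\le q\big]=1-4q\varphi(q)=0.1426\ldots$$

**Theorem 3 (Range of CV for Brownian motion).** *Let $k$ be the Brownian motion kernel.*

*(a) Every $c\in[c_*,2-c_*]$ is attainable.*

*(b) There is an absolute constant $\gamma>0$ such that, under every sequential design,*

$$\mathbb P\big(0.03\le\hat\sigma^2_{\rm CV}\le2\hat\sigma^2_{\rm ML}\big)\ge1-e^{-\gamma N}.$$

*In particular, no number outside $[0.03,2]$ is attainable.*

*Proof.* See Section 7.2. ∎

The construction for (a) uses the fact that an observation very close to an existing point gives both points nearly the same fresh residual, up to sign. One observation can therefore settle two points, and the design can afford to reject half of its innovations.

**Remark 4.** Theorem 10 of Naslidnyk et al. (2025) assumes that $f$ has the same quadratic variation along all quasi-uniform partitions with constant $2$. Brownian paths almost surely lack this property.

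To see this, take an equally spaced partition with spacing $h$, and bisect each interval whose increment $\sqrt h\,U$ has $|U|>1$. Bisection replaces $hU^2$ by $h(U^2+Z^2)/2$, with $Z$ independent of $U$. The intervals contribute independently, so a fourth-moment bound and the Borel–Cantelli lemma give the almost sure limit $T(1-\varphi(1))$ instead of $T$. Their Proposition 13 is unaffected, since it needs only the deterministic sub-partitions described in their Appendix B.

### 4.2 Brownian sheet

The proof of Theorem 3(b) uses the fact that a new point changes at most two old residuals. For the Brownian sheet, arbitrarily many points can share almost the same residual, and two further observations can change all of them.

**Theorem 5 (Range of CV for the Brownian sheet).** *For the Brownian sheet kernel, every $c\ge0$ is attainable.*

*Proof.* See Section 7.3. ∎

### 4.3 General kernels

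**Theorem 6 (Universal bounds).** *For every kernel as in Section 2.1, every sequential design and every $t>0$,*

$$\mathbb P(\hat\sigma_{\rm CV}>1+t)\le Ne^{-t^2/2}\qquad\text{and}\qquad\mathbb P(N\hat\sigma^2_{\rm CV}<t^2)\le t .$$

**Theorem 7 (Sharpness).** *There are sequential designs, not required to be quasi-uniform, with the following properties.*

*(a) For the Brownian sheet, $\hat\sigma^2_{\rm CV}/(2\log N)\to1$ in probability.*

*(b) For the Brownian sheet, $\hat\sigma^2_{\rm CV}=O_{\mathbb P}(N^{-1}\log^2N)$.*

*(c) For the kernel $\langle x,x'\rangle$ on the Hilbert cube $\prod_{j\geq 1}[-2^{-j},2^{-j}]\subset\ell^2$, $\hat\sigma^2_{\rm CV}=O_{\mathbb P}(N^{-1})$.*

*Proof of Theorems 6 and 7.* See Section 7.4. ∎

These designs are built to be extreme. Inconsistency alone requires much less: it is enough to observe a grid and refine it once where the residuals are large.

**Proposition 8 (Matérn kernels).** *Let $k$ be a stationary kernel on $[0,1]^d$ whose spectral density is bounded above and below by positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$, where $\nu>0$. There is a quasi-uniform sequential design with two stages such that $\limsup_N\mathbb E\hat\sigma^2_{\rm CV}<1$. Under this design $\hat\sigma^2_{\rm CV}$ is inconsistent.*

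*Proof.* See Section 7.4. ∎

### 4.4 A fixed-lag estimator

Theorem 3 rules out bounded reweighting as a remedy. Nevertheless, for Brownian motion one can keep the range of adaptation of ICV and be consistent under every sequential design.

ICV compares the slopes of $m_N$ on adjacent subintervals. We instead compare slopes at the lag $L=T/N$, which the design cannot influence. Define $\nabla:L^2[0,T]\to L^2[0,T-L]$ by $\nabla g(x)=g(x+L)-g(x)$, and set

$$\hat\sigma^2_{\rm lag}=\frac{\|\nabla m_N'\|^2}{S_N},\qquad S_N=\sum_I\frac{\|\nabla\mathbf 1_I\|^2}{|I|}.$$

The sum runs over the $N$ subintervals between consecutive elements of $\{0,x_1,\dots,x_N\}$. On an equally spaced partition, $\hat\sigma^2_{\rm lag}$ is the average of $r_n^2$ over all points except $T$. It therefore agrees there with ICV, apart from one term and the normalisation.

**Theorem 9 (Consistency and rates).** *Let $k$ be the Brownian motion kernel and $N\ge3$.*

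*(a) If $f\sim\mathcal{GP}(0,k)$, then $\mathbb E(\hat\sigma^2_{\rm lag}-1)^2\le CN^{-1}\log^2N$ under every sequential design, with an absolute constant $C$.*

*(b) Let $f$ belong to the Hölder space $C^{l,\alpha}([0,T])$, where $l\ge0$ and $0<\alpha\le1$, and let $f(0)=0$. Under every quasi-uniform sequential design, $\hat\sigma^2_{\rm lag}=O(N^{1-2\min\{l+\alpha,2\}})$.*

*(c) Let $f$ be a fractional Brownian motion ($l=0$) or its integral ($l=1$), with Hurst parameter $H\in(0,1)$. Under every fixed quasi-uniform design, $\mathbb E\hat\sigma^2_{\rm lag}=\Theta(N^{1-2(l+H)})$.*

*Proof.* See Section 7.5. ∎

The rates in (b) and (c) are those proved for ICV in Theorems 14 and 15 of Naslidnyk et al. (2025).

## 5 Consequences for credible intervals

In the well-specified model, $f(x)-m_N(x)$ is conditionally $\mathcal N(0,k_N(x))$ given the data. Whenever $k_N(x)>0$, the conditional coverage of (1) is therefore

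$$2\Phi(1.96\,\hat\sigma)-1 .$$

This has the following consequences.

- With ML, the coverage tends to 95% under every sequential design. For Brownian motion, the same holds with $\hat\sigma^2_{\rm lag}$.
- With CV and Brownian motion, the worst asymptotic coverage over sequential designs lies between 26% and 55%. Quasi-uniform designs already bring it below 55%, for both CV and ICV.
- With CV and the Brownian sheet, quasi-uniform sequential designs bring the coverage arbitrarily close to zero.

In each case the prior is correct and the posterior with the true scale is exactly calibrated. The loss of coverage is due entirely to the scale estimator.

## 6 Conclusion and future work

The consistency of CV for Brownian motion does not extend to sequential designs, even quasi-uniform ones. The error is at most a constant factor for Brownian motion. For the Brownian sheet, overestimation reaches the largest size possible for any kernel. For Brownian motion, the fixed-lag estimator avoids the problem and retains the rates of ICV.

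Three questions remain open:

- What are the exact endpoints for Brownian motion? Theorem 3 places them in $[0.03,c_*]$ and $[2-c_*,2]$.
- Is the set of attainable values bounded away from $0$ and $\infty$ for every isotropic Matérn kernel?
- How large is the error under specific rules used in practice, such as expected improvement? Our constructions do not answer this.

## 7 Proofs

### 7.1 Explicit expressions for the residuals

Write $k(x,x')=\langle g_x,g_{x'}\rangle$ in a Hilbert space. For the Brownian kernels we take $g_x=\mathbf 1_{[0,x]}$ in $L^2$. Let $V_n$ be the span of $g_{x_1},\dots,g_{x_n}$ and $P_n$ the orthogonal projection onto it.

Let $W$ be the linear functional on $V_N$ with $W(g_{x_n})=f(x_n)$. For the Brownian kernels, $W$ is integration against the underlying white noise. If $u_1,\dots,u_N$ is the Gram–Schmidt basis of $g_{x_1},\dots,g_{x_N}$, then

$$Z_n=W(u_n),\qquad W(g)=\sum_n\langle g,u_n\rangle Z_n\quad(g\in V_N).\tag{3}$$

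For $i\le n$, let $e_i^{(n)}$ be the unit vector in $V_n$ that is orthogonal to $g_{x_j}$ for all $j\le n$, $j\ne i$, and has positive inner product with $g_{x_i}$. After $n$ observations, the leave-one-out residual and variance at $x_i$ are

$$r_i^{(n)}=W(e_i^{(n)}),\qquad\kappa_i^{(n)}=\langle e_i^{(n)},g_{x_i}\rangle^2 .$$

Note that $e_n^{(n)}=u_n$. We write $e_i=e_i^{(N)}$, so that $r_i=W(e_i)$.

Projection onto $V_n$ preserves inner products with $g_{x_1},\dots,g_{x_n}$. Hence, for $n\le n'$,

$$P_ne_i^{(n')}=\big(\kappa_i^{(n')}/\kappa_i^{(n)}\big)^{1/2}e_i^{(n)}\ \ (i\le n),\qquad P_ne_i^{(n')}=0\ \ (n<i\le n').\tag{4}$$

In particular, for $i<n$,

$$r_i^{(n)}=\sqrt{1-\beta^2}\;r_i^{(n-1)}+\beta Z_n,\qquad\beta=\langle e_i^{(n)},u_n\rangle.\tag{5}$$

The coefficient $\beta$ depends only on $x_1,\dots,x_n$, so it is $\mathcal F_{n-1}$-measurable.

For $\lambda<1$, put $\psi(r)=e^{\lambda r^2/2}$. A Gaussian integral gives

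$$\mathbb E\,\psi\big(\sqrt{1-\beta^2}\,r+\beta Z\big)=A\,\psi(r)^\theta,\qquad A=(1-\lambda\beta^2)^{-1/2},\quad\theta=\frac{1-\beta^2}{1-\lambda\beta^2}\in[0,1].\tag{6}$$

For unit vectors, let $d(e,e')=\min(\|e-e'\|,\|e+e'\|)$. Suppose that the design is measurable with respect to a $\sigma$-field $\mathcal G$, and that $\mathbb E[W(g)^2\mid\mathcal G]\le\Gamma\|g\|^2$ for all $\mathcal G$-measurable $g\in V_N$. Factorising the difference of squares and applying Cauchy–Schwarz gives, for $\mathcal G$-measurable unit vectors in $V_N$,

$$\mathbb E\big[\,|W(e)^2-W(e')^2|\ \big|\ \mathcal G\big]\le2\Gamma\,d(e,e').\tag{7}$$

Finally, consider Brownian motion. If $x_i$ is the common endpoint of subintervals $I$ and $I'$, then $e_i^{(n)}$ is proportional to $\mathbf 1_I/|I|-\mathbf 1_{I'}/|I'|$. Its squared inner product with $\mathbf 1_I/\sqrt{|I|}$ is $|I'|/(|I|+|I'|)$, so

$$d\big(e_i^{(n)},\mathbf 1_I/\sqrt{|I|}\big)^2\le2|I|/|I'|.\tag{8}$$

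If $x_i$ is the rightmost point and $I$ the last subinterval, then $e_i^{(n)}=\mathbf 1_I/\sqrt{|I|}$.

### 7.2 Proofs for Section 4.1

**Proof of Theorem 3(a).** By scaling, take $T=1$. Consider the sets $K=\{z:a\le|z|\le b\}$ with $\mathbb P(Z\in K)=1/2$. As $a$ runs from $0$ to $q$, the value $\mathbb E[Z^2\mid Z\in K]$ moves continuously from $c_*$ to $2-c_*$. Fix $K$ for which it equals $c$.

*The design.* Fix an integer $D\ge1$ and $\delta\in(0,1/5]$. Put $M=\lfloor N/(D+1)\rfloor$ and $h=1/M$. Observe the points $h,2h,\dots,1$, and give each a *mark of level* $0$.

While a mark of level less than $D$ remains, take the leftmost point $x$ that has one, and let $\ell$ be its level. Remove the mark and observe $x'=x-h\delta^{\ell+1}$.

- If the innovation lies in $K$, call $\{x',x\}$ an *accepted pair*.
- Otherwise, give both $x'$ and $x$ marks of level $\ell+1$.

Stop if $N$ observations have been made. If the procedure ends earlier, take the remaining points in a fixed order from a reserve of $2D+2$ equally spaced points in each interval $[jh-3h/4,\,jh-h/2]$, $1\le j\le M$.

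*Geometry.* Call a marked point, together with all points later generated from that mark, the *family* of the mark. Since $\delta/(1-\delta)\le1/4$, the family of a level-$\ell$ mark at $x$ lies in $[x-h\delta^\ell/4,\,x]$. By induction on $\ell$, it is at distance at least $h\delta^\ell/4$ from $0$ and from all other design points. In particular, the design is quasi-uniform.

An accepted pair arising from a level-$\ell$ mark bounds a subinterval of length $h\delta^{\ell+1}$. The adjacent subintervals have length at least $h\delta^\ell/4$, both when the pair is formed and at the end. For a point $x_i$ of the pair, let $n(i)$ be the time at which the pair was formed. Applying (8) at times $n(i)$ and $N$ gives

$$d(e_i,u_{n(i)})\le2\sqrt{8\delta}.\tag{9}$$

*Counting.* Run the procedure without the budget and the reserve. Let $N'$ be the number of points it uses and $B$ the number of level-$D$ marks. The grid points start independent branching processes in which a mark has zero or two offspring with equal probability. Each process has on average one mark at each level. Hence

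$$\mathbb EB=M,\qquad\mathbb EN'=M(D+1),\qquad\mathbb E|N'-N|=O(\sqrt N).$$

In this run, $N'-B$ points belong to accepted pairs. Omitting the last $(N'-N)_+$ observations removes at most that many pairs. In the actual design, therefore, at most $B+|N'-N|$ points lie outside accepted pairs.

*The estimator.* Let $\mathcal G$ be generated by the indicators $\mathbf 1\{Z_n\in K\}$, $n\le N$. The design and the weights are $\mathcal G$-measurable. Given $\mathcal G$, the $Z_n$ are independent and symmetric, with second moments at most $2$ and fourth moments at most $6$. By (3), inequality (7) holds with $\Gamma=2$.

Let $\mathcal A$ index the points in accepted pairs. Then

$$\hat\sigma_w^2-c\sum_iw_i=\sum_{i\in\mathcal A}w_i(r_i^2-Z_{n(i)}^2)+\sum_{i\in\mathcal A}w_i(Z_{n(i)}^2-c)+\sum_{i\notin\mathcal A}w_i(r_i^2-c).$$

By (7) and (9), the first sum has expected absolute value at most $23\Lambda\sqrt\delta$. Given $\mathcal G$, the second has mean zero and variance at most $12\Lambda^2/N$. In the third, $\mathbb E[\,|r_i^2-c|\mid\mathcal G]\le4$. Therefore

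$$\limsup_N\mathbb E|\hat\sigma_w^2-c|\le23\Lambda\sqrt\delta+\frac{4\Lambda}{D+1},$$

which is at most $\eta$ for suitable $\delta$ and $D$. ∎

**Proof of Theorem 3(b).** Order the points from left to right. The vectors $e_i$ in even positions have disjoint supports, as do those in odd positions. Bessel's inequality for each family, together with (3), gives $\sum r_i^2\le2\sum Z_n^2$. This is the upper bound.

For the lower bound, take $\lambda=-16$ in (6). Then $\psi(r)=e^{-8r^2}$ and $A^2=(1+16\theta)/17$. We claim that

$$Ay^\theta\le y+0.27\qquad(y>0,\ 0\le\theta\le1).\tag{10}$$

Put $\mathrm{Ent}(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. The weighted arithmetic–geometric mean inequality gives $y+0.27\ge y^\theta\,0.27^{1-\theta}e^{\mathrm{Ent}(\theta)}$. It therefore suffices to prove

$$\tfrac12\log\frac{1+16\theta}{17}\le\mathrm{Ent}(\theta)+(1-\theta)\log0.27 .$$

Both sides are concave. On each interval in the table we bound the left side by a tangent line. That line lies below the right side throughout the interval because it does so at the endpoints. The values are rounded to three decimals, and those at $\theta=1$ are exact.

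| Interval | Tangent at | Tangent at the endpoints | Right side at the endpoints |
|---|---|---|---|
| $[0,1/8]$ | $1/16$ | $-1.320,\ -0.820$ | $-1.309,\ -0.769$ |
| $[1/8,1/3]$ | $3/16$ | $-0.848,\ -0.432$ | $-0.769,\ -0.236$ |
| $[1/3,1]$ | $1$ | $-0.314,\ 0$ | $-0.236,\ 0$ |

This proves (10).

Let $\Psi_n=\sum_{i\le n}\psi(r_i^{(n)})$. Observing $x_n$ adds the term $\psi(Z_n)$ and changes only the terms of its neighbours, of which there are at most two. By (5), (6) and (10),

$$\mathbb E[\Psi_n-\Psi_{n-1}\mid\mathcal F_{n-1}]\le17^{-1/2}+0.54<0.783 .$$

The increments lie in $[-2,3]$, so the Azuma–Hoeffding inequality gives $\mathbb P(\Psi_N>0.786N)\le e^{-\gamma N}$. Outside this event, Jensen's inequality yields

$$\exp(-8\hat\sigma^2_{\rm CV})\le\Psi_N/N\le0.786<e^{-0.24},$$

and hence $\hat\sigma^2_{\rm CV}>0.03$. The last assertion of the theorem follows from (2). ∎

### 7.3 Proofs for Section 4.2

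At small scales the Brownian sheet is nearly a sum of functions of one coordinate. Alternating sums around closed axis-parallel paths annihilate such functions. This fact is classical (Diliberto and Straus, 1951), and Durrande et al. (2012) note the resulting degeneracy of additive kernels. We use it to make many points share one residual.

*Clusters.* Fix an integer $p\ge1$ and $\tau\in(0,1)$. The *staircase* consists of the $2p$ points

$$a_j=\Big(\frac{\tau j}p,\ 1-\frac{j-1}p\Big),\qquad b_j=\Big(\frac{\tau j}p,\ 1-\frac jp\Big),\qquad1\le j\le p .$$

For $s\in[-2,0]$, the *rung* at $s$ is the pair of points $(s,0)$ and $(s,1)$. Together with the staircase, it encloses

$$R_s=\bigcup_{j=1}^p\Big(s,\frac{\tau j}p\Big]\times\Big(1-\frac jp,\ 1-\frac{j-1}p\Big],\qquad|R_s|=-s+\frac{\tau(p+1)}{2p}.$$

We identify a rung by its *area* $v=|R_s|$ and use only areas in $[\tau,2]$. A *cluster* is the staircase together with finitely many rungs, at least one.

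We place a cluster in a square cell $Q\subset[0,1]^2$, with centre $z$ and side $h$, by the map $\pi(y)=z+\varepsilon hy$, where $0<\varepsilon\le1/8$. Summing rectangular increments over the $p$ pieces of $R_s$ gives

$$\mathbf 1_{\pi R_s}=\sum_{j=1}^p(g_{\pi a_j}-g_{\pi b_j})-g_{\pi(s,1)}+g_{\pi(s,0)}.\tag{11}$$

Once the staircase and the rung of area $v$ have been observed, we therefore know

$$\rho(v)=W(\mathbf 1_{\pi R_s})/|\pi R_s|^{1/2}.$$

The regions are nested, so $v\mapsto\sqrt v\,\rho(v)$ has the law of a standard Brownian motion restricted to $[\tau,2]$. For $v'<v$ it follows that

$$\rho(v')=\sqrt{v'/v}\;\rho(v)+\sqrt{1-v'/v}\;\xi,\tag{12}$$

where $\xi$ is standard normal and independent of the values of $\rho$ on $[v,2]$.

**Lemma 10.** *Suppose that the design points in the interior of $Q$ are exactly those of a placed cluster. Let $R$ be the region of its rung of smallest area. Then every staircase point $x_i$ satisfies*

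$$d\big(e_i,\ \mathbf 1_{\pi R}/|\pi R|^{1/2}\big)\le C_{p,\tau}\sqrt\varepsilon,$$

*where $C_{p,\tau}$ depends only on $p$ and $\tau$.*

*Proof.* Let $G(y)$ be the area of $R\cap\big((-\infty,y_1]\times(-\infty,y_2]\big)$. Then $0\le G\le2$, and $G$ vanishes on every rung of the cluster. We choose functions $F_1$ and $F_2$, supported in $(0,2)$ and $(0,1)$ respectively, such that

$$F(y)=G(y)+F_1(y_1)+F_2(y_2)$$

vanishes at every cluster point other than $\pi^{-1}x_i$.

On the rungs this is automatic. In the list $a_1,b_1,a_2,\dots,b_p$, consecutive points share alternately a column and a row, and the list starts in row $1$ and ends in row $0$. Work inwards from both ends, stopping before $\pi^{-1}x_i$. Each equation $F=0$ then determines one value of $F_1$ or $F_2$ that has not yet been assigned. These values are bounded by $4p$. Interpolate them smoothly, with derivatives bounded in terms of $p$ and $\tau$.

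Now $\partial_1\partial_2F=\mathbf 1_R$. The functions $F$, $\partial_1F$ and $\partial_2F$ are bounded in terms of $p$ and $\tau$, and $\partial_jF$ vanishes when $|y_j|>2$.

Fix a smooth function $\chi$ supported in $(-1/2,1/2)^2$ and equal to $1$ on $[-1/4,1/4]^2$. Put $F_\varepsilon(y)=\chi(\varepsilon y)F(y)$. Then

$$\partial_1\partial_2F_\varepsilon-\mathbf 1_R=\varepsilon(\partial_2\chi)(\varepsilon\,\cdot)\,\partial_1F+\varepsilon(\partial_1\chi)(\varepsilon\,\cdot)\,\partial_2F+\varepsilon^2(\partial_1\partial_2\chi)(\varepsilon\,\cdot)\,F .$$

The first two terms are supported on sets of area at most $4/\varepsilon$, and the third on a set of area at most $\varepsilon^{-2}$. The right side thus has $L^2$ norm at most $C\sqrt\varepsilon$, where $C$ depends only on $p$ and $\tau$.

Let $g=(\partial_1\partial_2F_\varepsilon)\circ\pi^{-1}$. Then $\langle g,g_x\rangle=(\varepsilon h)^2F_\varepsilon(\pi^{-1}x)$, which vanishes at every design point other than $x_i$. Hence $P_Ng$ is a multiple of $e_i$. By (11), $\mathbf 1_{\pi R}\in V_N$, so

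$$\|P_Ng-\mathbf 1_{\pi R}\|\le\|g-\mathbf 1_{\pi R}\|\le C\sqrt{\varepsilon/\tau}\;\|\mathbf 1_{\pi R}\|.$$

Normalising the two vectors proves the lemma. ∎

**Proof of Theorem 5.** Fix $\zeta>0$ and put $v_j=4^{-j}$. For a standard Brownian motion $Y$, the variables $\rho_j=Y(v_j)/\sqrt{v_j}$ form an ergodic stationary Gaussian autoregression. Almost surely, $|\rho_j^2-c|\le\zeta$ for some $j$.

Let $j_*$ be the first such index, capped at $J$. By Cauchy–Schwarz, we can choose $J\ge1$ such that $\mathbb E|\rho_{j_*}^2-c|\le2\zeta$. Let $1/\Gamma$ be the smallest non-zero value of $\mathbb P(j_*=j)$, and set $\tau=4^{-J}$. These constants depend only on $c$ and $\zeta$.

*The design.* Divide $[0,1]^2$ into $M^2$ equal cells, where $M=\lfloor(N/(2p+2J+2))^{1/2}\rfloor$. In each cell, observe:

1. the staircase;
2. the rungs of areas $v_0,\dots,v_{j_*}$, with $j_*$ computed from that cell's values $\rho_j=\rho(v_j)$;
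3. *filler rungs* of areas $1+i/J$, for $1\le i\le J-j_*$.

Place the remaining $O(\sqrt N)$ points at upper right corners of distinct cells. Only finitely many cluster patterns occur, so the design is quasi-uniform for fixed $p$ and $\varepsilon$.

*The estimator.* Let $\mathcal G$ be generated by the indices $j_*$ of all cells. Each index is an even function of the white noise in its own cell. Given $\mathcal G$, the noises in different cells are therefore independent and symmetric. Conditioning increases a second moment within a cell by a factor of at most $\Gamma$. Summing over the cells gives $\mathbb E[W(g)^2\mid\mathcal G]\le\Gamma\|g\|^2$.

By (7) and Lemma 10, staircase points satisfy $\mathbb E|r_i^2-c|\le2\zeta+2\Gamma C_{p,\tau}\sqrt\varepsilon$. All other points satisfy $\mathbb E|r_i^2-c|\le\Gamma+c$. Hence

$$\limsup_N\mathbb E|\hat\sigma_w^2-c|\le\Lambda\Big(2\zeta+(\Gamma+c)\frac{J+1}p+2\Gamma C_{p,\tau}\sqrt\varepsilon\Big).$$

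Choose $\zeta$ small, then $p$ large, and then $\varepsilon$ small. ∎

### 7.4 Proofs for Section 4.3

**Proof of Theorem 6.** Let $0<\lambda<1$ and $C_\lambda=\exp\frac{\lambda}{2(1-\lambda)}$. If $\beta\ne0$ in (6), then $1-\theta=\beta^2(1-\lambda)/(1-\lambda\beta^2)$. The inequality $-(1-x)\log(1-x)\le x$ gives

$$\frac{\log A}{1-\theta}=\frac{-(1-\lambda\beta^2)\log(1-\lambda\beta^2)}{2\beta^2(1-\lambda)}\le\log C_\lambda .$$

Consequently,

$$Ay^\theta\le\theta y+(1-\theta)A^{1/(1-\theta)}\le y+C_\lambda .$$

By (5), each later observation increases $\mathbb E\psi(r_i^{(n)})$ by at most $C_\lambda$. The case $\beta=1$ also gives $\mathbb E\psi(Z_i)\le C_\lambda$. Thus

$$\mathbb E\exp(\lambda r_i^2/2)\le NC_\lambda\qquad\text{for every }i.\tag{13}$$

By Jensen's inequality, the same bound holds for $\mathbb E\exp(\lambda\hat\sigma^2_{\rm CV}/2)$. Markov's inequality with $\lambda=t/(1+t)$ now gives

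$$\mathbb P(\hat\sigma_{\rm CV}>1+t)\le Ne^{t/2}e^{-t(1+t)/2}=Ne^{-t^2/2}.$$

The second bound follows from $N\hat\sigma^2_{\rm CV}\ge r_N^2=Z_N^2$. ∎

**Proof of Theorem 7.** For (a) and (b) we use a single cluster in $Q=[0,1]^2$. It has $J+1$ rungs, where $J=o(N)$, and $p=\lfloor N/2\rfloor-J-1$. The staircase is observed first. If $N$ is odd, the point $(1,1)$ is observed last.

After $\tau$ has been chosen, take $\varepsilon$ so small that $C_{p,\tau}\sqrt\varepsilon\le1/N$. Let $\rho_*$ be the value of $\rho$ at the rung of smallest area. By Lemma 10, (2) and (3), all staircase points satisfy

$$\big||r_i|-|\rho_*|\big|\le N^{-1}\Big(\sum_nZ_n^2\Big)^{1/2}=O_{\mathbb P}(N^{-1/2}).\tag{14}$$

*(a)* Let $J=\lfloor N/\log N\rfloor$, $v_j=N^{-j}$, $\tau=v_J$ and $a=(2\log N-6\log\log N)^{1/2}$. Observe the rungs of areas $v_0,v_1,\dots$ until $|\rho(v_j)|\ge a$ or $j=J$. Complete the cluster with filler rungs.

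By (12), each step after the first succeeds with conditional probability at least

$$\mathbb P\big(\sqrt{1-1/N}\,Z\ge a\big)\ge c_0N^{-1}(\log N)^{5/2},$$

for a constant $c_0>0$ and all large $N$. The probability that all $J$ steps fail therefore tends to zero. Since $2p/N\to1$, (14) gives $\hat\sigma^2_{\rm CV}\ge(2-o_{\mathbb P}(1))\log N$. Theorem 6 gives the matching upper bound.

*(b)* Put $\mu=-\mathbb E\log|1+Z/2|$. We have $\log|1-x|\le-x$ for $0\le x<1$ and $\log|1-x|\le x$ for $x>1$. By symmetry,

$$-2\mu=\mathbb E\log|1-Z^2/4|\le\tfrac14\big(\mathbb E[Z^2;|Z|>2]-\mathbb E[Z^2;|Z|<2]\big)<0,$$

because $\mathbb E[Z^2;|Z|<2]>0.73$. Thus $\mu>0$.

Take $J=\lceil\mu^{-1}\log N\rceil$ and $v_0=1$, and choose the areas recursively by

$$v_{j+1}=\frac{v_j}{1+\rho_j^2/4},\qquad\rho_j=\rho(v_j).$$

For a Brownian motion on $(0,1]$, this recursion gives $v_J>0$ almost surely. Choose $\tau$ such that $\mathbb P(v_J<\tau)\le1/N$. If an area would fall below $\tau$, complete the cluster with filler rungs instead.

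By (12), the recursion satisfies

$$\rho_{j+1}=\frac{\rho_j\,(1+\xi_{j+1}/2)}{(1+\rho_j^2/4)^{1/2}},$$

where the $\xi_j$ are independent standard normal variables. The law of large numbers gives $|\rho_J|\le N^{-1+o_{\mathbb P}(1)}$. By (14), the staircase contributes $O_{\mathbb P}(1)$ to $\sum r_i^2$.

The other points are the last $N-2p\le2J+3$ observations. By (13) with $\lambda=1/2$, each has $\mathbb Er_i^2\le4\log N+2$. They contribute $O_{\mathbb P}(\log^2N)$ in total.

*(c)* Here $g_x=x$. We arrange that the Gram–Schmidt vectors $u_n$ are the standard basis vectors of $\ell^2$. The vectors $e_i^{(n-1)}$ form a basis of $V_{n-1}$, so there is a unique $y_n\in V_{n-1}$ with

$$\langle y_n,e_i^{(n-1)}\rangle=-r_i^{(n-1)}/2\qquad\text{for all }i<n .$$

Let $x_n$ be the largest positive multiple of $u_n+y_n$ that lies in the Hilbert cube.

The vector $e_i^{(n-1)}+\frac12r_i^{(n-1)}u_n$ has norm at least $1$ and is orthogonal to $x_j$ for all $j\le n$, $j\ne i$. It is thus a multiple of $e_i^{(n)}$, and $|r_i^{(n)}|\le|r_i^{(n-1)}|\,|1+Z_n/2|$. Consequently,

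$$N\hat\sigma^2_{\rm CV}\le\sum_{i=1}^NZ_i^2\prod_{n=i+1}^N(1+Z_n/2)^2 .$$

Reversing the indices shows that the right side has the law of a partial sum of $\sum_{i\ge1}Z_i^2\prod_{n<i}(1+Z_n/2)^2$. This series converges almost surely because $\mu>0$. ∎

**Proof of Proposition 8.** Let $p=\lfloor\nu\rfloor+1$, and let $\kappa(x\mid X)$ be the posterior variance at $x$ given the values on a finite set $X$. We use two standard estimates, valid for $0<t\le1$.

(i) *If $x$ is at distance at least $t$ from $X$, then $\kappa(x\mid X)\ge c_1t^{2\nu}$.* The norm of the reproducing kernel Hilbert space on $\mathbb R^d$ is equivalent to that of $H^{\nu+d/2}$ (Wendland, 2005, Corollary 10.13). A smooth bump of radius $t$ at $x$ has value $1$ at $x$, vanishes on $X$, and has squared norm $O(t^{-2\nu})$. This gives the bound.

(ii) *If $x$ and $p$ points of $X$ form, in some order, an arithmetic progression with spacing $t$, then $\kappa(x\mid X)\le C_1t^{2\nu}$.* The posterior variance is at most the variance of the corresponding $p$th difference. That variance is bounded by a constant times

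$$\int_{\mathbb R^d}\min(1,t|\omega|)^{2p}\,|\omega|^{-2\nu-d}\,d\omega=O(t^{2\nu}).$$

*The design.* Let $M=\lfloor(N/(p+1))^{1/d}\rfloor$, $h=1/M$ and $n=M^d$. Let $\mathbf e$ be the first coordinate vector, and let $0<\delta\le1/(8p)$. In the first stage, observe the centres $x_1,\dots,x_n$ of the cubes of side $h$. In the second, observe for each $i\le n$ and $1\le j\le p$ the point

$$x_i+j\delta h\,\mathbf e\quad\text{if }|r_i^{(n)}|>1,\qquad x_i+(1/4+j\delta)h\,\mathbf e\quad\text{otherwise}.$$

Place the remaining $O(M^{d-1})$ points at distinct locations $x_i-h\mathbf e/4$. This design is quasi-uniform.

*The estimator.* Put $\theta_i=\kappa_i^{(N)}/\kappa_i^{(n)}$ and $2b=4^{-2\nu}c_1/C_1$, and suppose that $M>p$. By (i) and (ii), $\theta_i\ge2b$ if $|r_i^{(n)}|\le1$, while $\theta_i\le C_1\delta^{2\nu}/c_1$ otherwise. Choose $\delta$ so that the latter bound is at most $b$.

The whole design is $\mathcal F_n$-measurable. By (3) and (4), $\mathbb E[r_i^2-1\mid\mathcal F_n]$ equals $\theta_i\big((r_i^{(n)})^2-1\big)$ for $i\le n$ and zero for $i>n$. Each $r_i^{(n)}$ is standard normal, since the first stage is fixed. Therefore

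$$N(\mathbb E\hat\sigma^2_{\rm CV}-1)\le n\big(b\,\mathbb E(Z^2-1)_+-2b\,\mathbb E(1-Z^2)_+\big)=-nb\,\mathbb E(Z^2-1)_+ .$$

Since $n/N\to1/(p+1)$, the first claim follows. Fatou's lemma then excludes convergence in probability to $1$. ∎

### 7.5 Proofs for Section 4.4

**Proof of Theorem 9.** We first show that every design satisfies

$$N/2-1\le S_N\le4N.\tag{15}$$

The upper bound follows from $\|\nabla\|\le2$. For the lower bound, let $I=(a,b]$.

- If $b\le T-L$, then $|\nabla\mathbf 1_I|=1$ on $(\max(a,b-L),\,b]$.
- If $a\ge L$, then $|\nabla\mathbf 1_I|=1$ on $(a-L,\,\min(a,b-L)]$.

In either case $\|\nabla\mathbf 1_I\|^2\ge\min(L,|I|)$. At most one subinterval satisfies neither condition. The mean length of the subintervals is at most $L$, so convexity gives

$$S_N\ge\sum_I\frac L{L+|I|}-1\ge\frac N2-1 .$$

*(a)* We have $m_N'=\sum_nZ_nu_n$. Put $a_{ij}=\langle\nabla u_i,\nabla u_j\rangle$. This matrix has operator norm at most $4$, and $a_{in}$ is $\mathcal F_{n-1}$-measurable for $i\le n$. The normalised indicators of the subintervals form another orthonormal basis of $V_N$, so $S_N=\sum_na_{nn}$. Thus

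$$\|\nabla m_N'\|^2-S_N=\sum_{n=1}^N\Big(a_{nn}(Z_n^2-1)+2Z_n\sum_{i<n}a_{in}Z_i\Big).$$

The summands are martingale differences, so the second moment of this expression is

$$2\,\mathbb E\sum_na_{nn}^2+4\,\mathbb E\sum_n\Big(\sum_{i<n}a_{in}Z_i\Big)^2.\tag{16}$$

We now use the classical logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970), which has a short proof. Group the pairs $i<n$ by the highest binary digit in which $i-1$ and $n-1$ differ. There are $\lceil\log_2N\rceil$ groups. Each consists of submatrices with disjoint rows and disjoint columns, and so defines an operator of norm at most $4$. Hence, for every outcome,

$$\sum_n\Big(\sum_{i<n}a_{in}Z_i\Big)^2\le16\lceil\log_2N\rceil^2\sum_nZ_n^2 .$$

Expression (16) is therefore at most $32N+64N\lceil\log_2N\rceil^2$. Together with (15), this proves (a).

*(b)* If $l=0$, quasi-uniformity gives $|m_N'|=O(N^{1-\alpha})$ uniformly, so $\|\nabla m_N'\|^2=O(N^{2-2\alpha})$.

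If $l=1$, the mean value theorem gives $m_N'(x)=f'(\tilde x)$ with $|\tilde x-x|=O(1/N)$. Hence $\|\nabla m_N'\|^2=O(N^{-2\alpha})$.

If $l\ge2$, then $f\in C^{1,1}([0,T])$ and the previous case applies. Dividing by $S_N$ and using (15) proves (b).

*(c)* If $x$ and $x+L$ lie in the same subinterval, then $\nabla m_N'(x)=0$. Otherwise they lie in distinct subintervals $I$ and $I'$, and $\nabla m_N'(x)$ is the difference of the two slopes. Put $g=\mathbf 1_{I'}/|I'|-\mathbf 1_I/|I|$. The spectral representation of fractional Brownian motion gives

$$\mathbb E\,(\nabla m_N'(x))^2=c_{H}\int_{\mathbb R}|\hat g(\omega)|^2\,|\omega|^{1-2(l+H)}\,d\omega ,\qquad c_H>0.$$

The integral is finite because $\hat g(0)=0$ and $\hat g(\omega)=O(1/|\omega|)$. As a function of the endpoints of $I$ and $I'$, it is positive, continuous, translation invariant, and homogeneous of degree $2(l+H)-2$.

After division by $L$, the lengths of $I$ and $I'$ lie in a fixed compact subset of $(0,\infty)$, and the gap between them lies in $[0,1]$. By compactness, the variance is $\Theta(N^{2-2(l+H)})$, uniformly over such $x$.

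The set of such $x$ has measure at least $\sum\min(L,|I|)$, summed over the subintervals contained in $[0,T-L]$. By quasi-uniformity, this is bounded away from zero for large $N$. Hence $\mathbb E\|\nabla m_N'\|^2=\Theta(N^{2-2(l+H)})$, and (15) proves (c). ∎
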